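# Sharp boundaries for Ward's hierarchical clustering in growing dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** When high-dimensional data contain a tight group and a diffuse group, Ward's method may assemble the tight group and then attach the other points to it one at a time. Borysov, Hannig and Marron gave sufficient conditions for this chain to be complete or to break, and conjectured that it is complete in the gap between their conditions. We find the exact boundary, including its constant, the limiting probability in the critical window, and the length of the chain when it breaks. For equal means the conjecture holds throughout the interior of the gap. For unequal means it is false. The results allow non-isotropic, non-Gaussian populations and require only that the logarithm of the second sample size be small compared with the dimension.

*AMS subject classification:* 62H30

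*Keywords:* Hierarchical clustering; Ward's linkage; Sharp threshold; Poisson approximation

## 1. Introduction

A dendrogram is often the first picture drawn of a data set with thousands of variables, such as a gene expression study. Groups in such data can differ in spread as well as in location, and in high dimension the difference in spread may decide the shape of the tree. To read the picture correctly one needs to know which shapes arise from which populations.

Borysov, Hannig and Marron [2] studied this question for two spherical Gaussian samples and distinguished three behaviors. In (A) the samples stay apart until the last merge. In (B) the tight sample forms first and then absorbs the diffuse sample point by point. In (AB) this absorption starts but is interrupted. For single and average linkage they obtained a sharp boundary. For Ward's linkage their Theorem 2 left a gap between (B) and (AB), which they conjectured to belong to (B).

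This paper determines the regions of (B) and (AB) for Ward's linkage. We obtain both boundaries with exact constants, a limit law on the boundary of (B), and the number of points absorbed in (AB). This settles the conjecture and shows that some cases of Theorem 2 of [2] need correction. We also give a sufficient condition and a necessary condition for (A).

Section 2 recalls Ward's method, and Section 3 gives an example. Section 4 describes the asymptotic setting and earlier work. The results are in Section 5, open questions in Section 6, and proofs in the Appendix.

## 2. Clustering

Agglomerative clustering starts from singletons and repeatedly merges the two clusters with the smallest linkage. Ward's linkage [14] of clusters $S,S'$ with centroids $\bar S,\bar S'$ is

$$W(S,S')=\frac{|S||S'|}{|S|+|S'|}\,\|\bar S-\bar S'\|^2. \tag{1}$$

The distance used in [2] is $(2W)^{1/2}$ and gives the same tree. We call the value of $W$ at a merge its *height*. Two standard facts will be used: the successive heights are nondecreasing, and they add up to the total sum of squares about the sample mean.

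## 3. Motivating example

Take $n=10$ points from $N_d(0,I_d)$ and $m=20$ points from $N_d(0.7\cdot\mathbb 1_d,10I_d)$. The frequencies below are from Table B.2 of [2]. The last two rows are the signal to noise ratios, defined in (4), at the start and at the end of the absorption.

| $d$ | $10^2$ | $10^3$ | $10^4$ | $10^5$ | $10^6$ |
|---|---|---|---|---|---|
| none of the three | 0.847 | 0.451 | 0 | 0 | 0 |
| (AB) | 0.153 | 0.549 | 1 | 0.298 | 0 |
| (B) | 0 | 0 | 0 | 0.702 | 1 |
| $h_0$ | 0.37 | 1.18 | 3.73 | 11.8 | 37.3 |
| $h_m$ | 0.04 | 0.14 | 0.44 | 1.39 | 4.41 |

There are two transitions. The tight cluster attracts the diffuse points, but each point it absorbs weakens the attraction. Meanwhile the remaining diffuse points contain pairs that are close by chance. Starting the chain therefore takes less signal than finishing it.

Theorem 1 places the transitions at $h_0=(2\sqrt2-2)\sqrt{\log m}$ and $h_m=2\sqrt{\log m}$, here 1.43 and 3.46. With only 20 points the second transition comes earlier. This is the direction of the correction in Theorem 2.

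## 4. Asymptotics

All parameters may depend on $d$. Throughout, $d\to\infty$ and

$$n\to\infty,\qquad m\to\infty,\qquad L:=\log m=o(d). \tag{2}$$

The total sample size $N=n+m$ may be smaller than, comparable to, or much larger than $d$. Earlier work falls into three groups.

1. *Fixed sample size.* Hall, Marron and Neeman [7] showed that rescaled interpoint distances become deterministic as $d\to\infty$. This geometry underlies the three behaviors. Kimes et al. [10] studied Ward's method in high dimension in connection with significance testing.

2. *Growing sample size.* In [2] the covariances are $\sigma_1^2I_d$ and $\sigma_2^2I_d$, and $n\sim d^\alpha$, $m\sim d^\beta$ with $\alpha,\beta<1$. Theorem 2 there asserts (A) when $n\|\mu_1-\mu_2\|^2/d$ stays above $\sigma_2^2-\sigma_1^2$. Below that level it asserts:
   - for $\mu_1=\mu_2$, (B) if $\max(5\beta-2\alpha,2\alpha+\beta)<1$ and (AB) if $\max(4\beta-2\alpha,2\alpha)>1$;
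   - for $\mu_1\ne\mu_2$, (B) if $3\beta-2\alpha<1$ and (AB) if $2\beta-2\alpha>1$.

   Egashira, Yata and Aoshima [3] developed this theory under milder distributional assumptions, treating growing samples and also more than two populations. Dropping normality is thus not new in itself. We know of no earlier sharp boundary between (B) and (AB).

3. *Recovery of separated clusters.* Großwendt, Röglin and Schmidt [6] gave deterministic separation conditions for Ward's method. Even, Giraud and Verzelen [5] gave a condition for single linkage on Gaussian mixtures. These results concern (A).

## 5. Asymptotic boundaries in clustering behavior

Let $\mathbf X=\{X_1,\dots,X_n\}$ and $\mathbf Y=\{Y_1,\dots,Y_m\}$ be independent i.i.d. samples with means $\mu_1,\mu_2$ and covariances $\Sigma_1,\Sigma_2$. For a constant $C_0$ we assume:

**(M)** An observation from population $a$ has the form $\mu_a+U_a\Lambda_a^{1/2}Z$, with $U_a$ orthogonal and $\Lambda_a$ diagonal with entries in $[1/C_0,C_0]$. The coordinates $Z_l$ are independent, have densities, and satisfy $EZ_l=0$, $EZ_l^2=1$, $E\exp(Z_l^2/C_0)\le2$ and $\operatorname{Var}(Z_l^2)\ge1/C_0$. Their laws may depend on $a$ and $l$.

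This covers all Gaussian populations with eigenvalues bounded away from zero and infinity. The means are unrestricted, and ties have probability zero. Put

$$\delta=\operatorname{tr}\Sigma_2-\operatorname{tr}\Sigma_1,\quad D=\delta-n\|\mu_1-\mu_2\|^2,\quad \omega^2=\operatorname{tr}\Sigma_2^2,\quad \kappa^2=\frac{\operatorname{Var}\|Y_1-\mu_2\|^2}{\omega^2}. \tag{3}$$

Then $\omega\asymp\sqrt d$ and $\kappa\asymp1$. For Gaussian data $\kappa=\sqrt2$.

Let $\mathcal E$ be the event that the first $n-1$ merges assemble $\mathbf X$. Run Ward's method from the partition $\{\mathbf X,\{Y_1\},\dots,\{Y_m\}\}$. The *chain length* $K$ is the number of points attached to the cluster containing $\mathbf X$ before two singletons are first merged, with $K=m$ if that never happens. The behaviors of [2] are:

- **(A)** the last merge joins $\mathbf X$ and $\mathbf Y$;
- **(B)** $\mathcal E$ occurs and $K=m$;
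- **(AB)** $\mathcal E$ occurs and $1\le K<m$.

The requirement $K\ge1$ in (AB) is the event $D_2$ in the proof of Theorem 2 of [2].

After $k$ absorptions, the attraction of the growing cluster is measured by

$$h_k=\frac{nD}{(n+k)(n+k+1)\,\omega}. \tag{4}$$

The competition from close pairs is measured by

$$\psi(\gamma)=\max_{\gamma\le t\le1}\Big\{2\sqrt t+\kappa\sqrt{2(1-t)}\Big\}-\kappa\sqrt{2(1-\gamma)},\qquad 0\le\gamma\le1. \tag{5}$$

This equals $\sqrt{4+2\kappa^2}-\kappa\sqrt{2(1-\gamma)}$ for $\gamma\le2/(2+\kappa^2)$, and $2\sqrt\gamma$ otherwise. It increases continuously from $\psi(0)=\sqrt{4+2\kappa^2}-\sqrt2\kappa>0$ to $\psi(1)=2$. With $\gamma_k=\log(k+1)/L$, define

$$k_\epsilon=\min\{0\le k<m:\ h_k\le(\psi(\gamma_k)+\epsilon)\sqrt L\},$$

and put $k_\epsilon=m$ if the set is empty.

**Theorem 1** (*Boundaries and chain length*)**.** *Assume (M) and (2).*

(a) *If $\liminf h_m/\sqrt L>2$, then $P(\mathrm B)\to1$. If $\limsup h_m/\sqrt L<2$, then $P(\mathrm B)\to0$.*

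(b) *If $\limsup h_m/\sqrt L<2$ and $\liminf\,(h_0/\sqrt L-\psi(0))>0$, then $P(\mathrm{AB})\to1$.*

(c) *If $\limsup\,(h_0/\sqrt L-\psi(0))<0$, then $P(K=0)\to1$, so $P(\mathrm B)+P(\mathrm{AB})\to0$.*

(d) *In all cases, $P(k_\epsilon\le K\le k_{-\epsilon})\to1$ for every $\epsilon>0$.*

In the spherical model the boundary of (B) is therefore

$$n\big[(\sigma_2^2-\sigma_1^2)d-n\|\mu_1-\mu_2\|^2\big]=2\sigma_2^2(n+m)^2\sqrt{d\log m}.$$

The constant 2 is the same for all distributions in (M). The lower boundary of (AB) depends on fourth moments through $\kappa$.

The next theorem describes the boundary of (B) itself. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$.

**Theorem 2** (*Critical window*)**.** *Assume (M) and (2). Put $x=h_m$ and $\rho=m/N$, and suppose $x/\sqrt L\to2$. Then $P(\mathrm B)=e^{-\nu}+o(1)$ and $P(\mathrm{AB})=1-e^{-\nu}+o(1)$, where*

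$$\nu=\frac{2m^2\,\bar\Phi(x)}{\kappa x}\int_{-\infty}^{\infty}\varphi(u)^2\exp\{-2\rho x^2\bar\Phi(u)\}\,du.$$

*In particular, if $\liminf\rho>0$ and $x^2=4L-6\log L+\log\log L+y+o(1)$ for a fixed $y$, then*

$$P(\mathrm B)=\exp\Big\{-\frac{e^{-y/2}}{128\sqrt\pi\,\kappa\rho^2}\Big\}+o(1).$$

The event $K=0$ does not imply (A), which needs a separate argument.

**Theorem 3** (*Behavior (A)*)**.** *Assume (M) and (2).*

(a) *There is $C_1=C_1(C_0)$ such that $P(\mathrm A\cap\mathcal E)\to1$ whenever $\delta/\sqrt{d(n+L)}\to\infty$, $m\le d$ and $-D\ge C_1(n\sqrt{dL}+\sqrt{dm})$.*

(b) *If $-D\le CN\sqrt d/m$ for some constant $C$, in particular if $D\ge0$, then $P(\mathrm A)\to0$.*

For polynomial growth these theorems give the following diagram.

**Corollary 1.** *Assume (M), $\delta\asymp d$, $n\sim d^\alpha$ and $m\sim d^\beta$ for any $\alpha,\beta>0$, and $\limsup n\|\mu_1-\mu_2\|^2/\delta<1$. With probability tending to one:*

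(a) *(B) occurs if $\alpha<1/2$ and $4\beta-2\alpha<1$;*

(b) *(AB) occurs if $\alpha<1/2$ and $4\beta-2\alpha\ge1$, and then*

$$K=(1+o_P(1))\Big(\frac{nD}{\psi(\gamma)\,\omega\sqrt L}\Big)^{1/2},\qquad\gamma=\frac{1+2\alpha}{4\beta};$$

(c) *none of (A), (B), (AB) occurs if $\alpha\ge1/2$.*

For equal means, (a) proves the conjecture of [2] on the interior of the gap. For unequal means the gap is $2\beta-2\alpha\le1\le3\beta-2\alpha$. There $4\beta-2\alpha>1$, so $P(\mathrm B)\to0$ and the conjecture fails.

The corollary also disagrees with parts of Theorem 2 of [2]. That some correction is needed can be seen directly. At $\alpha=\beta=0.6$ that theorem gives (AB) for equal means and (B) for means at distance $d^{-1}$, although the two laws of the data are at total variation distance $o(1)$. By (c), neither behavior occurs.

When $\liminf n\|\mu_1-\mu_2\|^2/\delta>1$, Theorem 3(a) confirms (A) for $\alpha<1/2$ and $\beta<1$. If that ratio is also bounded, Theorem 3(b) rules out (A) for $\alpha\ge\beta+1/2$.

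The gap in [2] comes from a union bound over all subsets of $\mathbf Y$ that might have been absorbed. We use instead the fact that deleting a point which has not yet been absorbed leaves the chain unchanged. Leave-one-out arguments are standard in high-dimensional statistics; see, for example, [4]. Here the argument shows that points are absorbed almost in order of their distance from $\mu_2$, which reduces the problem to extremes of a Gram matrix. For those we combine Gaussian and Poisson approximation, as Jiang [9] and Heiny and Kleemann [8] did for sample correlations and interpoint distances.

## 6. Conclusions

The ratios $h_0$ and $h_m$ determine whether Ward's chain starts and whether it finishes, and the intermediate ratios determine where it breaks.

The conditions for (A) in Theorem 3 do not match. In particular, we neither prove nor disprove the assertion of (A) in [2] for $1/2\le\alpha<\beta+1/2$. Deciding it seems to require control of the whole Ward tree of a single population. Spiked covariances, and the critical windows of single and average linkage, are also not treated here.

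## Appendix A. Proofs

Constants $c,C>0$ do not depend on $d$ and may change from line to line. "With high probability" (w.h.p.) means with probability tending to one. Arguing along subsequences, we may assume that $\kappa$ converges.

Translate so that $\mu_2=0$. Write $\Delta=\|\mu_1\|$, $b=\operatorname{tr}\Sigma_2$, $w=(W-b)/\omega$, and

$$g_j=\frac{\|Y_j\|^2-b}{\kappa\omega},\qquad g_{ij}=\frac{\langle Y_i,Y_j\rangle}{\omega}\quad(i\ne j).$$

The variables $g_j$ and $g_{ij}$, $i<j$, are centered and uncorrelated, with variance one. Moreover

$$w(Y_i,Y_j)=\kappa(g_i+g_j)/2-g_{ij}. \tag{A.1}$$

### A.1. Concentration and extremes

**Lemma 1.** *Let $z=\sum_i a_i(X_i-\mu_1)$ with $\sum a_i^2=1$, let $v$ be independent of $z$, and let $t\ge1$. With probability at least $1-4e^{-t}$,*

$$\big|\|z\|^2-\operatorname{tr}\Sigma_1\big|\le C(\sqrt{dt}+t),\qquad|\langle z,v\rangle|\le C\|v\|\sqrt t.$$

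*The same holds for the second sample.*

**Proof.** In the basis given by $U_1$, the coordinates of $z$ are independent and uniformly sub-Gaussian. Apply the Bernstein and Hoeffding inequalities [13, Chapter 2]. □

Put $T_0=\sum_iX_i$. Take $t=3L$ in Lemma 1, and note that $n\Delta^2=\delta-D\le Cd+|D|$. We obtain, w.h.p.,

$$\max_j|g_j|+\max_{i\ne j}|g_{ij}|\le C\sqrt L,\qquad \big|\|T_0\|^2/n-b+D\big|\le C\sqrt{L(d+|D|)}. \tag{A.2}$$

**Lemma 2.** *Let $G=(g_1,g_2,g_3,g_{12},g_{13})$ and $\Gamma\sim N_5(0,I)$. For $\lambda>0$ and any Borel set $A$ with $\lambda$-neighborhood $A^\lambda$,*

$$P(G\in A)\le P(\Gamma\in A^\lambda)+Ce^{-c\lambda\sqrt d},$$

*and the same holds with $G$ and $\Gamma$ exchanged. Consequently, for a fixed closed set $A$,*

$$P(G/\sqrt L\in A)\le m^{-\inf_{z\in A}\|z\|^2/2+o(1)}, \tag{A.3}$$

*and the reverse inequality holds for a fixed open set.*

**Proof.** Zaitsev [15, Theorem 1.1] proves the two neighborhood inequalities, with error $Ce^{-c\lambda/\tau}$, for a sum of independent centered vectors $\xi_l$ of fixed dimension and the Gaussian vector with the same covariance. His hypothesis is

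$$\big|E\langle\xi_l,u\rangle^2\langle\xi_l,v\rangle^{p-2}\big|\le\tfrac12p!\,(\tau\|v\|)^{p-2}E\langle\xi_l,u\rangle^2\quad\text{for all }u,v\text{ and integers }p\ge3.$$

Write $G=\sum_{l\le d}\xi_l$ by expanding in the basis $U_2$. By (M), each $\xi_l$ has a diagonal covariance matrix with entries at least $c/d$, and $E\|\xi_l\|^p\le p!(C/\sqrt d)^p$. So the hypothesis holds with $\tau=C/\sqrt d$.

For (A.3) and its reverse, take $\lambda=\epsilon\sqrt L$. The error is smaller than any power of $m$ because $L=o(d)$. Use the Gaussian tail and let $\epsilon\downarrow0$. □

Let $g_{(1)}\le\dots\le g_{(m)}$ be the ordered $g_j$, and put $\theta_k=\sqrt{2(1-\gamma_k)}$. For $\theta>-\sqrt2$ define

$$\Psi(\theta)=\max\{\kappa z+y:\ z\le\theta,\ 2z^2+y^2\le4\}.$$

This function is continuous. The substitution $z=\sqrt{2(1-t)}$ gives $\Psi(\theta_k)-\kappa\theta_k=\psi(\gamma_k)$.

**Lemma 3** (*Extremes*)**.** *Fix $\eta\in(0,1)$.*

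(i) *$\max g_{ij}\le(2+o_P(1))\sqrt L$.*

(ii) *$g_{(k+1)}=-(\theta_k+o_P(1))\sqrt L$, uniformly in $0\le k\le(1-\eta)m$.*

(iii) *Uniformly for $\theta$ in compact subsets of $(-\sqrt2,\infty)$,*

$$\min\{w(Y_i,Y_j):\ i\neq j,\ g_i,g_j\ge-\theta\sqrt L\}=-(\Psi(\theta)+o_P(1))\sqrt L.$$

**Proof.** Part (i) follows from (A.3) and a union bound.

For (ii), fix $\theta>0$. The numbers of $g_j$ below $-\theta\sqrt L$ and above $\theta\sqrt L$ are binomial, each with mean $m^{1-\theta^2/2+o(1)}$. W.h.p. they are $m^{1-\theta^2/2+o(1)}$ if $\theta<\sqrt2$, and zero if $\theta>\sqrt2$. Apply this on a fine finite grid of values of $\theta$.

For (iii), monotonicity and continuity reduce the claim to a fixed $\theta$. Attach to each pair the point $(z_1,z_2,y)=(-g_i,-g_j,g_{ij})/\sqrt L$. Since $z_1^2+z_2^2\ge(z_1+z_2)^2/2$, the closed set

$$\{z_1,z_2\le\theta,\quad\kappa(z_1+z_2)/2+y\ge\Psi(\theta)+\epsilon\}$$

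is at distance greater than 2 from the origin. By (A.3), w.h.p. it contains no pair. With (A.1) this gives the lower bound.

For the upper bound, choose $z<\theta$ and $y$ with $2z^2+y^2<4$ and $\kappa z+y>\Psi(\theta)-\epsilon$. Let $V$ count the pairs in an open cube of small side $\zeta$ centered at $(z,z,y)$. Disjoint pairs are independent, so Lemma 2 gives

$$EV\ge m^{2-z^2-y^2/2-C\zeta},\qquad\operatorname{Var}V\le EV+m^{3-3z^2/2-y^2+C\zeta}.$$

Hence $\operatorname{Var}V/(EV)^2\le1/EV+m^{-1+z^2/2+C\zeta}$. This tends to zero for small $\zeta$, since $z^2<2$. Thus $V>0$ w.h.p. □

### A.2. The first sample and the chain

**Lemma 4.** *If $\delta/\sqrt{d(n+L)}\to\infty$, then $P(\mathcal E)\to1$. The hypothesis holds if $\liminf h_0/\sqrt L>0$.*

**Proof.** Put $t=3(n+L)$. Since $\delta\le Cd$, we have $t=o(d)$, and by hypothesis $\sqrt{dt}=o(\delta)$. Lemma 1 and a union bound give, w.h.p., for all disjoint $S,S'\subset\mathbf X$ and all $i\ne j$,

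$$W(S,S')\le\operatorname{tr}\Sigma_1+C\sqrt{dt},\qquad W(Y_i,Y_j)\ge\operatorname{tr}\Sigma_1+\delta-C\sqrt{dt}.$$

A union bound over at most $2^nm$ choices also gives, for $S\subset\mathbf X$ of any size $k\geq1$ and every $j$,

$$\|\bar S-Y_j\|^2\ge b+\frac{\operatorname{tr}\Sigma_1}{k}+\Delta^2-C(\Delta+\sqrt d)\sqrt t\ge b+\frac{\operatorname{tr}\Sigma_1}{k}-C\sqrt{dt}.$$

So $W(S,Y_j)\ge\operatorname{tr}\Sigma_1+\delta/2-C\sqrt{dt}$. Until $\mathbf X$ is assembled, the cheapest merge is therefore inside $\mathbf X$.

Finally, $h_0\ge c\sqrt L$ implies $\delta\ge D\ge cn\sqrt{dL}$, and $n^2L/(n+L)\to\infty$. □

Define an auxiliary chain which ignores merges inside $\mathbf Y$. Let $M_0=\mathbf X$, and obtain $M_{k+1}$ from $M_k$ by adding the remaining point closest to $\bar M_k$. Put

$$H_k=\min_{Y_j\notin M_k}w(M_k,Y_j),\qquad Q_k=\min_{Y_i,Y_j\notin M_k,\ i\ne j}w(Y_i,Y_j).$$

Ward's method follows this chain until a pair is cheaper. Hence

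$$K=\min\{k\le m-2:\ Q_k<H_k\}, \tag{A.4}$$

with $K=m$ if there is no such $k$.

**Lemma 5** (*Cost of absorption*)**.** *Let $e_k=C\big(\sqrt{L/(n+k)}+L/\sqrt d\big)$ with $C$ large. If $D\ge-d$, then w.h.p.*

$$|w(M_k,Y_j)-\kappa g_j+h_k|\le e_k\quad\text{for all }0\le k<m\text{ and }Y_j\notin M_k. \tag{A.5}$$

*If $D<-d$, then w.h.p. $H_0\ge\kappa g_{(1)}-e_0$.*

**Proof.** Let $T_k$ be the sum of the points of $M_k$, and let $s=n+k$. Expanding (1),

$$w(M_k,Y_j)=\frac{s}{s+1}\kappa g_j-\frac{2\langle Y_j,T_k\rangle}{(s+1)\omega}+\frac{\|T_k\|^2-sb}{s(s+1)\omega}. \tag{A.6}$$

Let $T_k^{(j)}$ be the corresponding sum for the chain built after deleting $Y_j$. It is independent of $Y_j$, and it equals $T_k$ whenever $Y_j\notin M_k$. Apply Lemma 1 with $t=3L$ to the $m^2$ products $\langle Y_j,T_k^{(j)}\rangle$. W.h.p.,

$$|\langle Y_j,T_k\rangle|\le C\sqrt L\,\|T_k\|\quad\text{whenever }Y_j\notin M_k. \tag{A.7}$$

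We work on this event and on (A.2).

Suppose $D\ge-d$. Then $|D|\le Cd$ and $\|T_0\|^2\le Cnd$. By (A.7),

$$\|T_{k+1}\|^2\le(\|T_k\|+C\sqrt L)^2+Cd,$$

so induction gives $\|T_k\|\le C(\sqrt{sd}+s\sqrt L)$. If $Y_j$ is the point added to $M_k$, then

$$\|T_{k+1}\|^2-\|T_k\|^2=b+\kappa\omega g_j+2\langle Y_j,T_k\rangle.$$

Summing these increments and using (A.2) and (A.7), we get

$$\big|\|T_k\|^2-sb+nD\big|\le C\big(s^{3/2}\sqrt{dL}+s^2L\big).$$

Substitution in (A.6) proves (A.5).

Suppose $D<-d$. Then (A.2) gives $\|T_0\|^2-nb\ge n|D|/2$ and $\|T_0\|^2\le Cn|D|$. For $k=0$ the last two terms of (A.6) add up to at least

$$\frac{|D|/2-C\sqrt{n|D|L}}{(n+1)\omega}\ge-\frac{CL}{\omega}.\qquad\square$$

Note that $e_k\le e_0=o(\sqrt L)$. Let $r(j)$ be the index $k$ at which $Y_j$ is added to $M_k$. By (A.5),

$$r(i)<r(j)\quad\Longrightarrow\quad g_i\le g_j+2e_{r(i)}/\kappa. \tag{A.8}$$

**Proof of Theorem 1.** We first prove (d). Since $k_\epsilon$ is nonincreasing in $\epsilon$, we may take $\epsilon<\inf_d\psi(0)$. Along subsequences we may assume that $D<-d$ throughout or that $D\ge-d$ throughout.

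If $D<-d$, then $k_{\pm\epsilon}=0$. Lemmas 3 and 5 give $Q_0-H_0\le-(\psi(0)+o_P(1))\sqrt L$, so $K=0$ w.h.p.

Now let $D\ge-d$, and put $e=2e_0/\kappa$. If $Y_j\notin M_k$, then by (A.8) at least $k+1$ points have $g_i\le g_j+e$. Hence $g_j\ge g_{(k+1)}-e$. If $Y_j\in M_k$, compare it with a remaining point that has $g_i\le g_{(k+1)}$; this gives $g_j\le g_{(k+1)}+e$. Thus

$$\{j:g_j>g_{(k+1)}+e\}\subset\{j:Y_j\notin M_k\}\subset\{j:g_j\ge g_{(k+1)}-e\}.$$

Fix $\eta>0$. By Lemma 3 and (A.5), uniformly in $k\le(1-\eta)m$,

$$Q_k=-(\Psi(\theta_k)+o_P(1))\sqrt L,\qquad H_k=-(\kappa\theta_k+o_P(1))\sqrt L-h_k.$$

Therefore

$$Q_k-H_k=h_k-(\psi(\gamma_k)+o_P(1))\sqrt L. \tag{A.9}$$

For $(1-\eta)m<k\le m-2$ we have $\psi(\gamma_k)=2-o(1)$. In this range (A.1), (A.5) and Lemma 3(i) give

$$Q_k-H_k\ge h_k-e_0-\max g_{ij}\ge h_k-(2+o_P(1))\sqrt L.$$

So w.h.p. no $k<k_\epsilon$ satisfies $Q_k<H_k$, and $K\ge k_\epsilon$ by (A.4).

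For the upper bound we may suppose $k_{-\epsilon}<m$. Choose $\eta$ with $(2-\epsilon)(1-\eta)^{-2}<2-\epsilon/2$. If $k_{-\epsilon}\le(1-\eta)m$, apply (A.9) at $k_{-\epsilon}$. Otherwise $D>0$, and at $k=\lfloor(1-\eta)m\rfloor$ we have

$$h_k\le(1+o(1))(1-\eta)^{-2}h_{k_{-\epsilon}}\le(2-\epsilon/2)\sqrt L,$$

so we can apply (A.9) at this $k$. In both cases $K\le k_{-\epsilon}$ w.h.p. This proves (d).

For small $\epsilon$ and large $d$, the first hypothesis of (a) gives $k_\epsilon=m$, and the second gives $k_{-\epsilon}\le m-1$. The hypothesis on $h_0$ in (b) gives $k_\epsilon\ge1$, and that in (c) gives $k_{-\epsilon}=0$. Lemma 4 supplies $\mathcal E$ in the two cases where it is needed. □

### A.3. The critical window

**Proof of Theorem 2.** We have $h_0\ge x$, and $\psi(0)$ is bounded away from 2. By Lemma 4 and Theorem 1(d), w.h.p. $\mathcal E$ occurs and $K\ge1$. It remains to compute $P(K=m)$. Note that $1\le x\le C\sqrt d/N$, so $m\le N\le C\sqrt d$.

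*Step 1: the order of absorption.* We show that w.h.p.

$$\max_j|r(j)/m-\Phi(g_j)|\le m^{-1/5}. \tag{A.10}$$

Let $F$ be the empirical distribution function of the $g_j$. The Berry–Esseen theorem and the Dvoretzky–Kiefer–Wolfowitz inequality [11,12] give $\sup|F-\Phi|\le m^{-1/3}$ w.h.p. Put $\ell=\lceil\sqrt m\rceil$ and $e=3e_\ell/\kappa\le C\sqrt L\,m^{-1/4}$.

If $r(j)\ge\ell$, apply (A.8) to the points with $\ell\le r(i)<r(j)$ and to those with $r(i)>r(j)$. This gives

$$F(g_j-e)\le r(j)/m\le F(g_j+e)+\ell/m,$$

and (A.10) follows for such $j$. If $r(j)<\ell$, the same argument gives $F(g_j-3e_0/\kappa)\le\ell/m$. Since $e_0=o(\sqrt L)$, we get $\Phi(g_j)\le m^{-1/3+o(1)}$, and (A.10) holds again.

*Step 2: reduction to pairs.* Put $\eta=m^{-1/6}$, $a(u)=(1-\rho\bar\Phi(u))^{-2}$, and

$$f(u,v)=\min\{L,\ x\,a(u\wedge v)+\kappa|u-v|/2\},\qquad V_t=\#\{i<j:\ g_{ij}>f(g_i,g_j)+t\}.$$

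Suppose $|k/m-\Phi(u)|\le m^{-1/5}$. Then $(n+k)/N=a(u)^{-1/2}+O(m^{-1/5})$. If in addition $h_k\le C\sqrt L$ or $a(u)\le C$, then $n+k\ge cN$, and so

$$h_k=x\,a(u)+o(\eta),\qquad e_k=o(\eta). \tag{A.11}$$

We claim that, on the events (A.2), (A.5) and (A.10), for large $d$,

$$\{V_{-\eta}=0\}\subset\{K=m\}\subset\{V_\eta=0\}. \tag{A.12}$$

Suppose $K=k<m$. Some remaining pair with $g_i\le g_j$ then has $w(Y_i,Y_j)<w(M_k,Y_i)$, and hence

$$g_{ij}>\kappa(g_j-g_i)/2+h_k-e_k.$$

By (A.2) this forces $h_k\le C\sqrt L$, so $n+k\ge cN$ and $e_k=o(\eta)$. Also $h_k\ge h_{r(i)}=x\,a(g_i)+o(\eta)$ by (A.11). Thus $V_{-\eta}>0$.

Conversely, suppose $g_{ij}>f(g_i,g_j)+\eta$ with $g_i\le g_j$. By (A.2) the cap $L$ is inactive and $a(g_i)\le C$. Put $k=r(i)\wedge r(j)$. Then $|k/m-\Phi(g_i)|\le m^{-1/5}$. Both points remain at index $k$, and one of them is absorbed next. By (A.5) and (A.11),

$$H_k\ge\kappa g_i-h_k-e_k>w(Y_i,Y_j).$$

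So $K<m$, which proves (A.12).

*Step 3: Poisson approximation.* Let $t=\pm\eta$. Let $p$ be the probability that a given pair is counted by $V_t$, and $p'$ the probability that two given overlapping pairs are both counted. Since $f\ge x$, (A.3) gives $p\le m^{-2+o(1)}$ and $p'\le m^{-4+o(1)}$.

Each indicator is independent of the family of indicators of pairs disjoint from it. The Chen–Stein bound [1, Theorem 1] therefore gives

$$|P(V_t=0)-e^{-EV_t}|\le m^3(p^2+p')\to0. \tag{A.13}$$

*Step 4: the mean.* The function $f$ is $CL^2$-Lipschitz. Apply Lemma 2 with $\lambda=C'L/\sqrt d$ for a large $C'$, and note that $L^2\lambda=o(\eta)$. Removing the cap changes a Gaussian probability by at most $\bar\Phi(L-1)=o(m^{-3})$. Thus, up to $O(m^{-3})$, $p$ lies between $I(t+\eta)$ and $I(t-\eta)$, where

$$I(t)=2\int_{-\infty}^\infty\!\int_0^\infty\varphi(u)\varphi(u+v)\,\bar\Phi(x+t+q)\,dv\,du,\qquad q=x(a(u)-1)+\frac{\kappa v}2.$$

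Let $|t|\le2\eta$ and $\Omega=\{|u|\le\log x,\ q\le(\log x)^2/x\}$. Uniformly on $\Omega$,

$$\varphi(u+v)\sim\varphi(u),\qquad\bar\Phi(x+t+q)\sim\bar\Phi(x)e^{-xq},\qquad xq=R+o(1),$$

where $R=2\rho x^2\bar\Phi(u)+\kappa xv/2$. On $\Omega$ the integrand is therefore asymptotic to $\bar\Phi(x)\varphi(u)^2e^{-R}$.

Off $\Omega$, both the integrand and this approximation have integral at most $C\bar\Phi(x)e^{-c(\log x)^2}$. For the first, use $\bar\Phi(x+t+q)\le\bar\Phi(x+t)e^{-(x+t)q}$. For the second, use $R\ge c\min(xq,x^2)$ and $R\ge\kappa xv/2$.

These errors are negligible, because

$$J(z):=\int\varphi(u)^2e^{-z\bar\Phi(u)}du=\int_0^1\varphi(\Phi^{-1}(s))e^{-zs}ds\ge\frac{c}{(1+z)^2}.$$

Integrating in $v$ gives $I(t)\sim4\bar\Phi(x)J(2\rho x^2)/(\kappa x)$. Hence $EV_{\pm\eta}=(1+o(1))\nu+o(1)$. Together with (A.12) and (A.13), this proves the first assertion.

Finally, $\varphi(\Phi^{-1}(s))\sim s\sqrt{2\log(1/s)}$ as $s\downarrow0$, so $J(z)\sim\sqrt{2\log z}/z^2$ as $z\to\infty$. If $\liminf\rho>0$, it follows that

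$$\nu\sim\frac{m^2e^{-x^2/2}\sqrt{\log L}}{2\sqrt\pi\,\kappa\rho^2x^6}.$$

Since $x^6\sim64L^3$, the second assertion follows. □

### A.4. Behavior (A) and the corollary

**Proof of Theorem 3(a).** By Lemma 4, $\mathcal E$ occurs w.h.p. For a cluster $S$ put $u_S=\sqrt{|S|}\,\bar S$. If $|S|=k$ and $|S'|=k'$, then

$$W(S,S')-b=\frac{k'(\|u_S\|^2-b)+k(\|u_{S'}\|^2-b)-2\sqrt{kk'}\langle u_S,u_{S'}\rangle}{k+k'}. \tag{A.14}$$

Let $t_k=\min(kL,m)\in[L,d]$ and $\tau_k=\sqrt{dt_k}$. There are at most $e^{3t_k}$ pairs of disjoint subsets of $\mathbf Y$ with sizes at most $k$. Apply Lemma 1 with $t=5t_k$ and sum over $k$. W.h.p., for all disjoint $S,S'\subset\mathbf Y$ of sizes $k,k'$,

$$\big|\|u_S\|^2-b\big|\le C\tau_k,\qquad|\langle u_S,u_{S'}\rangle|\le C\tau_{k\vee k'},\qquad|\langle u_S,u_{\mathbf X}\rangle|\le C\|u_{\mathbf X}\|\sqrt{t_k}.$$

The sequence $\tau_k$ is nondecreasing and $\tau_k/\sqrt k$ is nonincreasing. So (A.14) gives $W(S,S')\le b+C\tau_k$, whatever the value of $k'$.

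By (A.2), $\|u_{\mathbf X}\|^2-b=(1+o(1))|D|$. Using (A.14) again, then the arithmetic–geometric mean inequality and $t_k\le\tau_k$,

$$W(S,\mathbf X)-b\ge\frac{k|D|}{2(n+k)}-C\sqrt{\frac{k|D|t_k}{n+k}}-C\tau_k\ge\frac{k|D|}{4(n+k)}-C\tau_k.$$

Now $(n+k)\tau_k/k\le n\sqrt{dL}+\sqrt{dm}$. For large $C_1$ it follows that $W(S,\mathbf X)>W(S,S')$ for all disjoint $S,S'\subset\mathbf Y$. So $\mathbf X$ takes part in no further merge until $\mathbf Y$ is assembled. □

**Proof of Theorem 3(b).** The hypothesis gives $nm\Delta^2/N=m(\delta-D)/N\le Cd$. By Lemma 1,

$$W(\mathbf X,\mathbf Y)=b-mD/N+O_P(\sqrt d).$$

Thus $w(\mathbf X,\mathbf Y)$ is bounded above in probability. Let $w^*$ be the largest value of $w$ at a merge of Ward's method run on $\mathbf Y$ alone. Under (A) these merges also occur in the full tree, so $w^*\le w(\mathbf X,\mathbf Y)$ by monotonicity of heights. It suffices to show that $w^*\to\infty$ in probability.

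Fix $A>0$. Divide $\mathbf Y$ into blocks of a fixed size $r$, ignoring the remainder. Call a block *good* if each of its subsets with at least $r/2$ points contains a pair with $w<-A$.

Within a block, the $g_i$ and $g_{ij}$ converge jointly to independent standard normal variables. In this limit two events have probability tending to one as $r\to\infty$:

- at least $0.9r$ of the $g_i$ are below 2;
- every set of at least $0.4r$ indices contains a pair with $g_{ij}>A+2\kappa$, since the failure probability is at most $2^re^{-cr^2}$.

By (A.1) these two events make the block good. So for a large fixed $r$, w.h.p. the good blocks cover at least $0.8m$ points.

After fewer than $m/10$ merges, fewer than $m/5$ points have ceased to be singletons. Some good block therefore still has at least half of its points as singletons. Hence the first $\lfloor m/10\rfloor$ merges all have $w<-A$.

On the other hand, the heights add up to the total sum of squares. So the sum of $w$ over all $m-1$ merges is

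$$\kappa\sum_jg_j-\frac{m\|\bar{\mathbf Y}\|^2-b}{\omega}=O_P(\sqrt m).$$

It follows that $w^*\ge A/11$ w.h.p., and $A$ was arbitrary. □

**Proof of Corollary 1.** Here $D\asymp d$, so

$$h_0\asymp d^{1/2-\alpha},\qquad h_m\asymp d^{1/2+\alpha-2\max(\alpha,\beta)},\qquad L\asymp\log d.$$

The three cases follow from Theorem 1(a)–(c) and Theorem 3(b).

In case (b), the relation $h_k\asymp\sqrt L$ means $n+k\asymp d^{(1+2\alpha)/4}L^{-1/4}$. This is much larger than $n$ and is $o(m)$. So for small $|\epsilon|$ we have $\gamma_{k_\epsilon}\to\gamma$ and

$$k_\epsilon^2\sim\frac{nD}{(\psi(\gamma)+\epsilon)\,\omega\sqrt L}.$$

Theorem 1(d) now gives the formula for $K$. □

## References

[1] R. Arratia, L. Goldstein, L. Gordon, Two moments suffice for Poisson approximations: the Chen–Stein method, Ann. Probab. 17 (1989) 9–25.

[2] P. Borysov, J. Hannig, J.S. Marron, Asymptotics of hierarchical clustering for growing dimension, J. Multivariate Anal. 124 (2014) 465–479.

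[3] K. Egashira, K. Yata, M. Aoshima, Asymptotic properties of hierarchical clustering in high-dimensional settings, J. Multivariate Anal. 199 (2024) 105251.

[4] N. El Karoui, D. Bean, P.J. Bickel, C. Lim, B. Yu, On robust regression with high-dimensional predictors, Proc. Natl. Acad. Sci. USA 110 (2013) 14557–14562.

[5] B. Even, C. Giraud, N. Verzelen, Computation-information gap in high-dimensional clustering, 2024, arXiv:2402.18378.

[6] A. Großwendt, H. Röglin, M. Schmidt, Analysis of Ward's method, 2019, arXiv:1907.05094.

[7] P. Hall, J.S. Marron, A. Neeman, Geometric representation of high dimension, low sample size data, J. Roy. Statist. Soc. Ser. B 67 (2005) 427–444.

[8] J. Heiny, C. Kleemann, Maximum interpoint distance of high-dimensional random vectors, 2023, arXiv:2302.06965.

[9] T. Jiang, The asymptotic distributions of the largest entries of sample correlation matrices, Ann. Appl. Probab. 14 (2004) 865–880.

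[10] P.K. Kimes, Y. Liu, D.N. Hayes, J.S. Marron, Statistical significance for hierarchical clustering, Biometrics 73 (2017) 811–821.

[11] P. Massart, The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality, Ann. Probab. 18 (1990) 1269–1283.

[12] V.V. Petrov, Sums of Independent Random Variables, Springer, 1975.

[13] R. Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.

[14] J.H. Ward, Hierarchical grouping to optimize an objective function, J. Amer. Statist. Assoc. 58 (1963) 236–244.

[15] A.Yu. Zaitsev, On the Gaussian approximation of convolutions under multidimensional analogues of S.N. Bernstein's inequality conditions, Probab. Theory Related Fields 74 (1987) 535–566.
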